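\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Achievable Rate Distortion Tradeoff in Private Read Update Write}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit private read update write (PRUW), in which a user reads and updates one of $M$ submodels held by $N$ non-colluding databases, and no database learns the submodel index, the update or the model. Vithana and Ulukus stated that, for long submodels, a phase with distortion budget $\tilde{D}$ can be carried out at cost $\frac{2}{1-2/N}(1-\tilde{D})$. We give a short self-contained proof for every $N\geq3$. Each submodel is cut into a fixed number of segments, which are accessed one at a time. Distortion then plays no part in the design of the code, and what remains is polynomial interpolation. For odd $N$, where the original scheme does not reach the stated cost, we obtain the smaller factor $\frac{2}{1-1/N}$, using more storage and one extra round in the reading phase.
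\end{abstract}

\section{Introduction}

In federated learning \cite{FL}, many users train a common model by exchanging parameters and updates with a server. Federated submodel learning (FSL) \cite{FSL} reduces this traffic by letting each user work on only the part of the model that concerns its data. Both the choice of that part and the resulting update say something about the user. Private read update write (PRUW) hides them, in the information-theoretic sense, by spreading the model over $N$ databases that do not collude. The schemes of Vithana and Ulukus \cite{ICC} and of Jia and Jafar \cite{ACSA} do this using cross-subspace alignment (CSA) \cite{CSA}. For even $N\geq4$, each phase costs $\frac{2}{1-2/N}$ per submodel symbol.

The main theorem of Vithana and Ulukus in \cite{RD} states that a Hamming distortion budget $\tilde{D}$ in a phase lowers its cost to $\frac{2}{1-2/N}(1-\tilde{D})$. Their proof, extended in \cite{long}, builds the distortion into the code. The two budgets determine two subpacket sizes. These are reconciled through a cyclic assignment of constants and queries on super subpackets, in two cases according to which size is larger. Non-integer sizes are handled by a linear program that splits the model into sections. The resulting cost is $N(1-\tilde{D})/(\lfloor N/2\rfloor-1)$, which is the stated value for even $N$. For odd $N\geq5$ it equals $\frac{2}{1-3/N}(1-\tilde{D})$, and for $N=3$ it is undefined. The zero-distortion costs in \cite[Theorem~1]{long} also show a loss for odd $N$.

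In this work, we keep the distortion out of the code. We cut each submodel into $\ell$ segments, treat all segments as separate files, and let the user access only as many of them as the budgets require. The closest earlier idea is \cite[Remark~4]{sparse}, which considers treating every subpacket as a submodel and rejects this because the queries become as long as a submodel. That obstacle disappears when the number of segments stays fixed while their length grows.

The tools for accessing a segment are known, and we derive everything that we use from them. They are Shamir's secret sharing \cite{Shamir} and its packed form \cite{FY}. For even $N$, our access procedure is the zero-distortion scheme of \cite{ICC,ACSA} written with polynomials; the secret sharing view of CSA is developed in \cite{MKH}. For odd $N$, we combine retrieval from securely coded storage \cite{XSTPIR} with the log and round-robin refresh of the write-only oblivious RAM of Roche et al.\ \cite{det}, which builds on \cite{GO}. Pairing a write-only oblivious RAM with private retrieval was proposed by Li and Datta \cite{LD}.

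Our contributions are 1) a proof of the theorem of \cite{RD} that needs no matching of subpacket sizes and no optimization, and 2) to our knowledge, the first proof of the stated costs for odd $N$, including $N=3$, at the price of more storage and a two-round reading phase. As in \cite{RD}, the result concerns achievability for long submodels. We do not prove a converse.

\section{Problem Formulation}

We use the setting of \cite{RD}. There are $N$ non-colluding databases and $M$ submodels $W_1,\dotsc,W_M\in\mathbf{F}_q^L$. At each time $t=1,2,\dotsc$, a user picks an index $\theta=\theta^{[t]}$ and downloads an estimate $\hat{W}_\theta$ of $W_\theta^{[t-1]}$. From this estimate and its local data it computes an update $\Delta_\theta$. It then uploads a version $\hat{\Delta}_\theta$, after which $W_\theta^{[t]}=W_\theta^{[t-1]}+\hat{\Delta}_\theta$ and the other submodels are unchanged. The query, upload and storage of database $n$ at time $t$ are $Q_n^{[t]}$, $U_n^{[t]}$ and $S_n^{[t]}$. We write $[m]=\{1,\dotsc,m\}$. The following must hold for all $n$ and $t$.

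\emph{Distortion in the two phases:} For given $\tilde{D}_r,\tilde{D}_w\in[0,1]$,
\begin{align}
D_r&=\tfrac{1}{L}\,|\{i:\hat{W}_{\theta,i}\neq W_{\theta,i}^{[t-1]}\}|\leq\tilde{D}_r,\label{dr}\\
D_w&=\tfrac{1}{L}\,|\{i:\hat{\Delta}_{\theta,i}\neq\Delta_{\theta,i}\}|\leq\tilde{D}_w.\label{dw}
\end{align}

\emph{Privacy of the submodel index:}
\begin{align}\label{pindex}
I(\theta^{[t]};Q_n^{[t]},U_n^{[t]}\,|\,Q_n^{[1:t-1]},S_n^{[1:t-1]},U_n^{[1:t-1]})=0.
\end{align}

\emph{Privacy of the values of updates:} For $\tilde{q}\in\mathbf{F}_q$ and $i\in[L]$,
\begin{align}\label{pupdate}
P(\Delta_{\theta,i}^{[t]}=\tilde{q}\,|\,Q_n^{[1:t]},U_n^{[1:t]})=P(\Delta_{\theta,i}^{[t]}=\tilde{q}).
\end{align}
In \cite{RD}, the prior on the right gives mass $(1-\tilde{D}_w)/q$ to each nonzero symbol and the remaining mass to zero. Our proof applies to any prior.

\emph{Security of submodels:}
\begin{align}\label{security}
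I(W_{1:M}^{[t]};S_n^{[t]})=0.
\end{align}

The reading and writing costs are the numbers of symbols that a user downloads and uploads, divided by $L$. In \cite{RD}, the queries are left out of this count because $L$ is large. We count them and make the limit explicit. A pair $(C_R,C_W)$ is \emph{achievable} if, for every $\epsilon>0$ and all sufficiently large $L$, some scheme satisfies \eqref{dr}--\eqref{security} and has costs at most $C_R+\epsilon$ and $C_W+\epsilon$ at every time $t$.

\section{Main Result}

\begin{theorem}\label{thm}
For any $N\geq3$ non-colluding databases, any number $M$ of submodels over any finite field, and any budgets $\tilde{D}_r,\tilde{D}_w\in[0,1]$, the pair
\begin{align}\label{main}
(C_R,C_W)=\left(\frac{2(1-\tilde{D}_r)}{1-\frac{2}{N}},\ \frac{2(1-\tilde{D}_w)}{1-\frac{2}{N}}\right)
\end{align}
is achievable. For odd $N$, this remains true with $1-\frac{1}{N}$ in place of $1-\frac{2}{N}$.
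\end{theorem}

\begin{remark}
The proof gives more than \eqref{pindex}--\eqref{security}. Everything that one database ever sees is independent of the submodels, the indices, the updates and the distorted positions, taken jointly.
\end{remark}

\section{Overview of the Proposed Scheme}

The user reads or writes about a $1-\tilde{D}$ fraction of the segments of its submodel and skips the others. Each access hides which segment of the whole model is involved. This conceals the submodel index and the skipped positions at once.

In an access, $k$ data symbols are carried by one polynomial, and each database sends or receives one value of that polynomial. The cost is therefore $N/k$ per accessed symbol. A masked update has degree $k$, routing it privately to its segment adds $1$ to the degree, and a reading query adds another $k$. Interpolating the answers thus takes $2k+2$ databases, which settles even $N$. For odd $N$, we omit the routing. Recent updates wait in a log, and the reader's query selects the relevant ones. Then $2k+1$ databases suffice.

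\section{Proposed Scheme}

Fix a positive integer $\ell$, and let
\begin{align*}
k&=\lceil N/2\rceil-1, & K&=M\ell,\\
r&=\lceil(1-\tilde{D}_r)\ell\rceil, & w&=\lceil(1-\tilde{D}_w)\ell\rceil.
\end{align*}
Assume that $q\geq N+k$ and that $L=\ell kB$ for an integer $B$. Both assumptions are removed in Section~\ref{costs}. Fix distinct public constants $f_1,\dotsc,f_k,\alpha_1,\dotsc,\alpha_N\in\mathbf{F}_q$.

\emph{Segments:} Cut each submodel into $\ell$ equal segments, and number all segments of the model by \emph{addresses} $a\in[K]$. Write segment $a$ as $X_a=(X_{a,1},\dotsc,X_{a,k})$ with $X_{a,j}\in\mathbf{F}_q^B$. The user reads any $r$ segments of $W_\theta$ exactly, and adds the corresponding parts of $\Delta_\theta$ to any $w$ segments of $W_\theta$. Elsewhere, $\hat{W}_\theta$ and $\hat{\Delta}_\theta$ are zero. This gives \eqref{dr} and \eqref{dw}, since $1-r/\ell\leq\tilde{D}_r$ and $1-w/\ell\leq\tilde{D}_w$. It remains to show how to read a single segment $X_b$, and how to add an increment $\delta=(\delta_1,\dotsc,\delta_k)$ to it.

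\emph{Sharing:} To \emph{share} scalars or vectors $v_j$ at the points $f_j$, $j\in J$, let $P_0$ be the polynomial of degree less than $|J|$ with $P_0(f_j)=v_j$. Draw fresh uniform noise $z$ of the same size as $v_j$, set
\begin{align}\label{share}
P(x)=P_0(x)+z\prod_{j\in J}(x-f_j),
\end{align}
and send $P(\alpha_n)$ to database $n$. Then $\deg P\leq|J|$ and $P(f_j)=v_j$ for $j\in J$. The product is nonzero at $\alpha_n$, so $P(\alpha_n)$ is uniform whatever the $v_j$ are. A $k$-tuple is always shared at $f_1,\dotsc,f_k$.

\emph{Retrieval:} Suppose that each database $n$ holds the values $P_s(\alpha_n)\in\mathbf{F}_q^B$ of some polynomials $P_s$ of degree at most $N-1-k$. For each $s$, the user shares a $k$-tuple of scalars $(c_{s,1},\dotsc,c_{s,k})$ of its choice through a polynomial $G_s$. Database $n$ returns the $B$ symbols $A(\alpha_n)$, where $A=\sum_sG_sP_s$. Since $\deg A\leq N-1$, the user interpolates $A$ and obtains
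\begin{align}\label{retrieve}
A(f_j)=\sum_sc_{s,j}P_s(f_j),\qquad j\in[k].
\end{align}

\subsection{Case 1: $N=2k+2$}

\emph{Storage:} For $a\in[K]$ and $i\in[k]$, database $n$ holds $P_{a,i}(\alpha_n)$, where
\begin{align}\label{inv1}
\deg P_{a,i}\leq k+1,\qquad P_{a,i}(f_i)=X_{a,i}.
\end{align}
This is set up by sharing each $X_{a,i}$ at the single point $f_i$.

\emph{Reading phase:} As $k+1=N-1-k$, retrieval applies. The choice $c_{(a,i),j}=1_{\{a=b,\,i=j\}}$ in \eqref{retrieve} gives $A(f_j)=X_{b,j}$ for all $j\in[k]$.

\emph{Writing phase:} The user shares $\delta$ through a polynomial $H$. For each $(a,i)$, it also shares the scalar $1_{\{a=b\}}$ at the single point $f_i$ through a polynomial $R_{a,i}$. Using its values at $\alpha_n$, each database carries out
\begin{align}
P_{a,i}\leftarrow P_{a,i}+R_{a,i}H.
\end{align}
The added term has degree at most $k+1$ and equals $1_{\{a=b\}}\delta_i$ at $f_i$. Hence \eqref{inv1} holds for the updated model.

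\subsection{Case 2: $N=2k+1$}

\emph{Storage:} The databases hold two kinds of \emph{entries}, each a shared $k$-tuple of vectors in $\mathbf{F}_q^B$. There is one \emph{base entry} for each address $a$, initially $X_a^{[0]}$. There is one \emph{log entry} for each increment written at the last $K$ times. A log entry carries its public time stamp and a \emph{label}, which is the indicator vector in $\mathbf{F}_q^K$ of its address, shared at $f_1$.

The user at time $t$ \emph{refreshes} the address $p\equiv t\pmod K$, by replacing its base entry with $X_p^{[t-1]}$. Let $\tau_b$ be the last time before $t$ at which $b$ was refreshed, with $\tau_b=1$ if there is none. At the start of time $t$, the base entry of $b$ holds $X_b^{[\tau_b-1]}$, and
\begin{align}\label{inv2}
X_b^{[t-1]}=X_b^{[\tau_b-1]}+\sum_{\substack{\delta\text{ written to }b\\ \text{at times }\tau_b,\dotsc,t-1}}\delta.
\end{align}
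Since $\tau_b\geq t-K$, every term on the right is a stored entry.

\emph{Reading phase:} The user first downloads all shares of all labels and interpolates them. It then knows, for every $b$, which entries occur in \eqref{inv2}. Entries have degree at most $k=N-1-k$, so retrieval applies. Take $c_{s,j}=1$ if entry $s$ occurs in \eqref{inv2}, and $c_{s,j}=0$ otherwise. Then \eqref{retrieve} yields $X_b^{[t-1]}$. The user does this for its $r$ chosen segments and, in addition, for $b=p$.

\emph{Writing phase:} The user shares $X_p^{[t-1]}$ as the new base entry of $p$. It shares its $w$ increments and their labels as new log entries. The databases delete the log entries stamped $t-K$.

\subsection{Privacy and Calculation of the Costs}\label{costs}

\emph{Privacy and security:} Let $\Omega$ consist of the initial model and the indices, chosen segments and updates of all users up to time $t$. What a user decodes does not depend on the noise, so $\Omega$ is independent of the noise. Everything that database $n$ receives, including its initial storage, is a share of the form \eqref{share}. The number, sizes and order of these shares are fixed in advance. Given $\Omega$, all shared values are determined, and each share has its own noise. The list $V_n$ of these shares is therefore uniform given $\Omega$, so
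\begin{align}\label{indep}
I(\Omega;V_n)=0.
\end{align}
The queries, uploads and storage of database $n$ are functions of $V_n$. The indices, updates and submodels are functions of $\Omega$. Thus \eqref{indep} implies \eqref{pindex}, \eqref{pupdate} and \eqref{security}.

\emph{Costs:} In either case, a user retrieves at most $r+1$ segments and shares at most $w+1$, at $NB$ symbols each. All other traffic consists of labels and shares of scalars. Its size is bounded in terms of $N$, $M$ and $\ell$ alone, as there are $Kk$ stored polynomials in Case~1 and at most $K(w+1)$ entries in Case~2. Dividing by $L=\ell kB$, a phase with budget $\tilde{D}$ costs at most
\begin{align}\label{cost}
\frac{N}{k}\left(1-\tilde{D}+\frac{2}{\ell}\right)+O\!\left(\frac{1}{L}\right),
\end{align}
uniformly in $t$.

If $q<N+k$, regard each group of $e$ symbols as one element of $\mathbf{F}_{q^e}$, where $q^e\geq N+k$; otherwise let $e=1$. This preserves addition, the costs and the fraction of skipped symbols. If $\ell ke$ does not divide $L$, pad each submodel with fewer than $\ell ke$ zeros, and increase each of $r$ and $w$ by one unless it equals $\ell$. For large $L$ a segment is longer than the padding, so the budgets are still met, and $2/\ell$ in \eqref{cost} becomes $3/\ell$.

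Finally, $N/k$ equals $\frac{2}{1-2/N}$ for even $N$ and $\frac{2}{1-1/N}$ for odd $N$. Taking first $\ell$ and then $L$ large proves Theorem~\ref{thm}. \hfill$\blacksquare$

\begin{remark}
For rational budgets, $\ell$ and $L$ can be chosen so that there is no rounding or padding. If queries are not counted, as in \cite{RD}, Case~1 then attains \eqref{main} exactly. If, moreover, $\Delta_\theta$ is uniform and the $w$ segments are chosen uniformly and independently of it, then in both cases each symbol of $\hat{\Delta}_\theta$ has exactly the prior of \cite{RD}. By \eqref{indep}, this is also its distribution given the view of a database.
\end{remark}

\begin{remark}
Case~1 stores $ML$ symbols per database and reads in one round, as \cite{RD} does. Case~2 stores about $(w+1)ML/k$ symbols per database, however long the system runs, and reads in two rounds. In Case~2, a user also learns the addresses in the log and one extra segment. The formulation permits this, since its privacy constraints concern the databases only.
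\end{remark}

\end{document}
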